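\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{ass}[thm]{Assumption}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\IZ}{\mathbb{Z}}
\newcommand{\IQ}{\mathbb{Q}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\bSigma}{\boldsymbol{\Sigma}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\su}{\mathsf{u}}
\newcommand{\sv}{\mathsf{v}}

\begin{document}

\title{On the undecidability of eigenvalue bounds for covariance matrices of multivariate spatial processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\bf Abstract:}
Increasing-domain asymptotics usually require the smallest eigenvalue of the covariance matrix to stay away from zero. Bachoc and Furrer proved such a bound for multivariate processes with decaying covariances, a minimal distance between the locations of each component, and an everywhere nonsingular spectral density. We show that, for a prescribed minimal distance, their spectral condition cannot be replaced by a necessary and sufficient condition that an algorithm can check. We work with compactly supported spline covariance functions with rational coefficients. For these, the validity of the bound is undecidable in every dimension $d\geq1$ and for every number of components $p\geq2$. Already for $d=1$ and $p=2$, the bound can hold on every periodic design with the prescribed minimal distance and fail almost surely on a randomly perturbed grid with that minimal distance. If $p\geq 2$ and the spectral density is required to be nonsingular almost everywhere, the question is decidable exactly when $d=1$.

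\section{Introduction}

This work asks how far the conditions that ensure well-conditioned covariance matrices in spatial statistics can be weakened. Consider a centered stationary process $\{Z_k(s):s\in\IR^d,\ 1\leq k\leq p\}$ with matrix covariance function $\C$ and spectral density $\hat\C$. Each component is observed on its own set of locations, and two locations of the same component are at least a fixed distance apart. Asymptotic results for likelihood estimators, such as those of \cite{MM84,Bac14}, use a lower bound on the smallest eigenvalue of the covariance matrix that does not depend on the number of observations.

Bachoc and Furrer \cite{BF16} prove this bound under mild decay and Fourier inversion conditions, when $\hat\C(f)$ is nonsingular for every $f$. Their result extends univariate bounds found in \cite{Bac14} and \cite[Chapter 12]{Wen05}. They also observe that the triangular covariance function violates the bound on a regular grid, so that nonsingularity almost everywhere is not enough. This raises the question of what the exact condition on $\C$ is.

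The closest results that we know of concern $d=p=1$. Ulanovskii and Zlotnikov \cite{UZ24} study the stability of the shifts of a function, which is the same problem for a moving average process. They show that spectral zeros can be harmless. When the zeros form a finite union of separated sets, they find that every obstruction is carried by a periodic set \cite[Corollary 3.4]{UZ24}. One may therefore hope that, for simple covariance functions, the exact multivariate condition amounts to testing periodic designs.

We show that it does not, and that no other effective test exists. Our covariance functions are finite rational combinations of shifted and rescaled triangular covariance functions, and the minimal distance is prescribed. Given a Turing machine, we construct such a model with $d=1$ and $p=2$ for which the bound holds on all designs if and only if the machine halts. On each periodic design, the bound holds whether or not the machine halts. The spectral density of this model is singular. For $p\geq 2$, we show that singularity is needed for undecidability when $d=1$, and is not needed when $d\geq2$. A recent tiling theorem \cite{DL26} also gives undecidability for $p=1$ and $d\geq4$.

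The result is similar in spirit to the undecidability of the spectral gap of quantum spin chains \cite{BCLP20}, although the matrices and the proof are different. We start from the infinite Post correspondence problem \cite{Ruo85}. The main difficulty is that a covariance function only provides linear, translation invariant equations. All the logic of a computation has to be enforced by the minimal distance, with two components only, against every possible design and every possible cancellation.

Section \ref{section:main} contains the statements and their proofs, and Section \ref{section:conclusion} discusses their consequences and limits.

\section{Notation and main results}\label{section:main}

As in \cite{BF16}, $|x|$ is the maximum norm and $\lambda_1$ denotes the smallest eigenvalue. A \emph{design} is a family $X=(X_1,\dots,X_p)$ of subsets of $\IR^d$. It is \emph{$\Delta$-separated} if two distinct points of the same $X_k$ are at distance at least $\Delta$. For $d=1$, it is \emph{periodic} if each $X_k$ has a nonzero real period, which may depend on $k$.

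Let $\lambda(\C,X)$ be the infimum of $\lambda_1(\bSigma)$ over the covariance matrices $\bSigma$ of all finite sets of observations $Z_k(x)$, $x\in X_k$. We take the minimal distance as the unit of length and put
\[
\lambda(\C)=\inf\{\lambda(\C,X): X \text{ is $1$-separated}\}.
\]
Finite designs can be translated far apart and united. Hence $\lambda(\C)>0$ if and only if $\lambda(\C,X)>0$ for every $1$-separated $X$, which is the conclusion of \cite[Theorem 4]{BF16} for this minimal distance.

Let $t(h)=\prod_{i=1}^d\max(1-|h_i|,0)$ be the triangular covariance function. A \emph{spline model} is specified by an integer $\Delta\geq1$ and a finitely supported function $P$ on $\IZ^d$, whose values are rational matrices with $p$ columns. It is the covariance function of
\[
Z_k(s)=\sum_j\sum_{u\in\IZ^d}P_{jk}(u)\,Y_j(\Delta s+u),
\]
where the $Y_j$ are independent centered processes with covariance function $t$. Thus
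\begin{equation}\label{eq:model}
c_{k\ell}(h)=\sum_{j,u,u'}P_{jk}(u)P_{j\ell}(u')\,t(\Delta h+u-u').
\end{equation}
With $\hat P(f)=\sum_uP(u)e^{-\imath f\cdot u}$, we have $\hat\C(\Delta f)=\Delta^{-d}\,\hat t(f)\hat P(f)^*\hat P(f)$. A spline model is continuous and compactly supported, and its spectral density is integrable. It therefore satisfies all the conditions that \cite{BF16} imposes on $\C$, except for the nonsingularity of $\hat\C$. The following weak form of nonsingularity is assumed only where stated.

\begin{ass}\label{ass:ae}
The matrix $\hat\C(f)$ is nonsingular for almost every $f\in\IR^d$.
\end{ass}

We first treat bivariate processes on the line. Turing machines are deterministic and start on a blank tape.

\begin{thm}\label{thm:main}
Let $d=1$ and $p=2$. From a Turing machine $\cM$, one can compute a spline model $\C$ with the following properties.
\begin{enumerate}
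\item[(i)] $\lambda(\C)>0$ if and only if $\cM$ halts.
\item[(ii)] $\lambda(\C,X)>0$ for every periodic $1$-separated design $X$.
\item[(iii)] Let $X$ be the $1$-separated design $X_k=\{2i+U_{ik}:i\in\IZ\}$, $k=1,2$, where the $U_{ik}$ are independent and uniform on $[0,1]$. If $\cM$ does not halt, then $\lambda(\C,X)=0$ almost surely.
\end{enumerate}
\end{thm}

The proof uses four lemmas. The first turns the eigenvalue problem into a linear equation with separated unknowns. The second turns $\cM$ into a system of quadratic equations. The last two connect these problems.

We call $x$ an \emph{atom} of a sequence if the sequence is nonzero at $x$. A design $W$ in $\IZ^d$ \emph{carries} $v:\IZ^d\to\IR^p$ if the atoms of each $v_k$ lie in $W_k$. Let $\lambda_P(W)$ be the infimum of $\|P*v\|_2^2/\|v\|_2^2$ over the finitely supported $v\neq0$ carried by $W$. A \emph{null sequence} is a bounded $v\neq0$ with $P*v=0$. Parts (b) and (c) below follow the usual weak limit and localization arguments, see \cite{ABK08} and \cite[Theorem 5.1]{UZ24}.

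\begin{lem}\label{lem:lattice}
Let $\C$ be the spline model specified by $\Delta$ and $P$.
\begin{enumerate}
\item[(a)] For a design $W$ in $\IZ^d$, we have $\lambda(\C,W/\Delta)=\lambda_P(W)$. If $X$ is $1$-separated and $U$ is uniform on $[0,1)^d$, then $\lfloor\Delta X+U\rfloor$ is $\Delta$-separated and $\lambda(\C,X)\geq\mathrm{E}\,\lambda_P(\lfloor\Delta X+U\rfloor)$.
\item[(b)] If $W$ carries a null sequence, then $\lambda_P(W)=0$.
\item[(c)] Let $\cW$ be a translation invariant family of designs in $\IZ^d$, closed under pointwise convergence of indicator functions. If no member carries a null sequence, then $\inf_{W\in\cW}\lambda_P(W)>0$.
\end{enumerate}
In particular, $\lambda(\C)=0$ if and only if some $\Delta$-separated design in $\IZ^d$ carries a null sequence.
\end{lem}

\begin{proof}
(a) The variables $Y_j(y)$, $y\in\IZ^d$, are orthonormal, so $\sum_{k,x}v_k(x)Z_k(x/\Delta)$ has variance $\|P*v\|_2^2$. Rounding preserves separation because $\Delta$ is an integer. For $u\in\IZ^d$, the event $\lfloor y+U\rfloor-\lfloor y'+U\rfloor=u$ has probability $t(y-y'-u)$. By \eqref{eq:model}, the covariance matrix at the locations $x$ is therefore the expectation of the covariance matrix at the locations $\lfloor\Delta x+U\rfloor/\Delta$.

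(b) Let $\phi_y(x)=e^{-\eta|x-y|}$, with $0<\eta\leq1$. Since $P$ has finite support, there is a constant $\kappa$, depending only on $P$, such that
\begin{equation}\label{eq:comm}
\|P*(\phi_yv)-\phi_y\,(P*v)\|\leq\kappa\eta\,\|\phi_yv\|
\end{equation}
in both the $\ell^2$ and the $\ell^\infty$ norms. For a null sequence $v$, truncations of $\phi_0v$ give $\lambda_P(W)\leq\kappa^2\eta^2$, and $\eta$ is arbitrary.

(c) There is a constant $\kappa'$ such that $\|v\|_\infty\leq\kappa'\|P*v\|_\infty$ for all bounded $v$ carried by a member of $\cW$. Otherwise, after scaling and translating, we find such sequences with $\|v\|_\infty=1$, $|v(0)|\geq1/2$ and $\|P*v\|_\infty\to0$. A subsequence then converges pointwise to a null sequence carried by a member of $\cW$.

Apply this inequality to $\phi_yv$, with $\eta$ so small that $\kappa\kappa'\eta\leq1/2$. By \eqref{eq:comm}, $|v(y)|\leq2\kappa'\|\phi_y\,(P*v)\|_2$. Squaring and summing over $y$ proves (c).
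\end{proof}

The next lemma concerns systems in one unknown sequence $w:\IZ\to\IR$, of the form
\begin{equation}\label{eq:system}
w(n)\,(V_j*w)(n)=0\qquad(n\in\IZ,\ 1\leq j\leq q),
\end{equation}
where the $V_j:\IZ\to\IQ$ have finite support. Step 1 of its proof is the textbook reduction to Post's problem \cite{Sip13}. Step 2 encodes infinite words by affine maps, as in \cite{Dub93}.

\begin{lem}\label{lem:machine}
From $\cM$, one can compute $V_1,\dots,V_q$ such that \eqref{eq:system} has a bounded solution $w\neq0$ if and only if $\cM$ does not halt. Moreover, for each such solution, there is a progression $\{n_0+Qi:i\geq1\}$ along which $w$ is not identically zero, $w$ has arbitrarily long runs of zeros, and at each zero of $w$ some $V_j*w$ is nonzero.
\end{lem}

\begin{proof}
\emph{Step 1: words.} Let $\square$ be the blank symbol, $\mathsf q_0$ the initial state and $\#$ a new symbol. The machine halts when no transition applies. Let $(\su_i,\sv_i)$, $i\geq1$, be the following finite list of pairs of words:
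\begin{itemize}
\item $(\su_1,\sv_1)=(\#,\square\#\square)$, and $(\mathsf s,\mathsf s)$ for each tape symbol $\mathsf s$;
\item $(\mathsf{qs},\mathsf s'\mathsf q')$ for each transition $(\mathsf q,\mathsf s)\mapsto(\mathsf q',\mathsf s',\text{right})$;
\item $(\mathsf{rqs},\mathsf q'\mathsf{rs}')$ for each transition $(\mathsf q,\mathsf s)\mapsto(\mathsf q',\mathsf s',\text{left})$ and each tape symbol $\mathsf r$.
\end{itemize}
With $\sv_0=\square\square\mathsf q_0\square\#$, consider the equation between infinite words
\begin{equation}\label{eq:post}
\su_{i_1}\su_{i_2}\cdots=\sv_0\sv_{i_1}\sv_{i_2}\cdots.
\end{equation}
The symbols $\#$ cut the common word into blocks, and the first block is the initial configuration. A configuration with a tape symbol on each side of the state is a product of words $\su_i$ in exactly one way if a transition applies, and in no way otherwise. The corresponding words $\sv_i$ force the next block to be the next configuration, padded with blanks. It again has a tape symbol on each side of the state.

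Hence \eqref{eq:post} is solvable if and only if $\cM$ does not halt. The lengths of the blocks then tend to infinity, so that $i_n=1$ occurs infinitely often, with unbounded gaps.

\emph{Step 2: several sequences.} Identify the symbols with distinct digits in $\{0,\dots,b-2\}$, for some $b\geq3$. For a word $\su$, let $|\su|$ be its length and $[\su]$ the number with base $b$ expansion $0.\su$. Distinct infinite words give distinct numbers. For unknown sequences $\sigma,e,\alpha_i,\beta_i$ on $\IZ$, impose
\begin{align*}
\textstyle\sum_i\alpha_i(n+1)&=\textstyle\sigma(n)+2\sum_ib^{-|\su_i|}\alpha_i(n),\\
\textstyle\sum_i\beta_i(n+1)&=\textstyle b^{-|\sv_0|}\sigma(n)+2\sum_ib^{-|\sv_i|}\beta_i(n),\\
e(n+1)&=\textstyle-[\sv_0]\sigma(n)+2e(n)+2\sum_i\{[\su_i]\alpha_i(n)-[\sv_i]\beta_i(n)\}.
\end{align*}
Impose also the pointwise conditions $\sigma e=\sigma\alpha_i=\sigma\beta_i=0$ and, for $i\neq j$, $\alpha_i\alpha_j=\alpha_i\beta_j=\beta_i\beta_j=0$.

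Consider a bounded nonzero solution. Suppose that $\sigma=0$. Then $\sum_i\alpha_i$ and $\sum_i\beta_i$ contract by a factor at most $2/b$ at each step, so they vanish, being bounded on $\IZ$. Hence all $\alpha_i$ and $\beta_i$ vanish. Then $e$ doubles at each step and vanishes too, a contradiction.

We may thus translate and scale so that $\sigma(0)=1$. By induction, for each $n\geq1$, we have $\sigma(n)=0$, and $\alpha_i(n)$ and $\beta_i(n)$ are nonzero for exactly one index $i=i_n$. Moreover, for $n\geq0$,
\begin{equation}\label{eq:orbit}
\begin{gathered}
\alpha_{i_{n+1}}(n+1)=2^nb^{-|\su_{i_1}\cdots\su_{i_n}|},\qquad
\beta_{i_{n+1}}(n+1)=2^nb^{-|\sv_0\sv_{i_1}\cdots\sv_{i_n}|},\\
e(n+1)=2^n\bigl([\su_{i_1}\cdots\su_{i_n}]-[\sv_0\sv_{i_1}\cdots\sv_{i_n}]\bigr).
\end{gathered}
\end{equation}
Since $e$ is bounded, \eqref{eq:post} holds. Conversely, given \eqref{eq:post}, the quantities in \eqref{eq:orbit} are at most $(2/b)^n$ in modulus. Together with $\sigma(0)=1$, and with all other values zero, they form a solution.

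\emph{Step 3: one sequence.} Rename the unknowns $y_1,\dots,y_m$. A linear equation needs to be checked only where one of its terms is nonzero. So the system of Step 2 is a finite list of rules
\begin{equation}\label{eq:rule}
y_k(n)\neq0\ \Longrightarrow\ \textstyle\sum_{\ell,j}\gamma_{\ell j}\,y_\ell(n+j)=0,
\end{equation}
among which we include $\alpha_1(n)\neq0\Rightarrow\alpha_i(n)=0$ for each $i\neq1$. Duplicate each unknown, so that $1\leq k\leq2m$ and $y_{\bar k}=y_k$, where $\bar k=k\pm m$. We can then arrange that $\ell\neq k$ in \eqref{eq:rule}.

Let $z_k=10^k$, $\delta_k=z_{\bar k}-z_k$ and $Q=10^{2m+1}$. In this step, congruences are modulo $Q$. Call an integer \emph{allowed} if it is congruent to some $z_\ell-z_k$, possibly with $k=\ell$. A sum of at most three $z_k$ determines its terms, even modulo $Q$. In particular,
\begin{equation}\label{eq:allowed}
\delta_k-\delta_\ell\text{ is allowed only if }k=\ell.
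\end{equation}
Let $R\geq Q$ bound all the numbers $|Qj+z_\ell-z_k|$ arising from \eqref{eq:rule}. We require that, at every atom $x$ of $w$,
\begin{enumerate}
\item[(R1)] $w(x)=\sum_kw(x+\delta_k)$;
\item[(R2)] $w(x+h)=0$ if $|h|\leq3R$ and $h$ is not allowed;
\item[(R3)] $w(x+h+\delta_\ell)=w(x+h)$ if $|h|\leq R$ and $h\equiv z_\ell-z_k$ with $\ell\notin\{k,\bar k\}$;
\item[(R4)] $\sum_{\ell,j}\gamma_{\ell j}\,w(x+Qj+z_\ell-z_k)=0$ for every rule \eqref{eq:rule}.
\end{enumerate}
This is a system of the form \eqref{eq:system}.

Given a solution $y$, put $w(Qn+z_k)=y_k(n)$, and $w=0$ elsewhere. For $\ell\neq k$, the number $z_{k'}+z_\ell-z_k$ is congruent to some $z_{\ell'}$ only if $k'=k$. Hence (R1)--(R4) hold.

Conversely, let $w\neq0$ be a bounded solution and $x$ an atom. By (R1), (R2) and \eqref{eq:allowed}, there is a unique $k$ such that $x+\delta_k$ is an atom. Call $k$ the \emph{type} of $x$, and $x-z_k$ modulo $Q$ its \emph{phase}. The atom $x+\delta_k$ has type $\bar k$, the same phase and the same value. We claim that every atom $x'$ with $|x'-x|\leq R$ has the phase of $x$. Let $k'$ be the type of $x'$. Since $x'-x$ is allowed, there are three cases.
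\begin{itemize}
\item If $x'-x\equiv z_\ell-z_i$ with $\ell\notin\{i,\bar\imath\}$, then (R3), at $x$ and at $x'$, gives $k'=\ell$ and $k=i$.
\item If $x'\equiv x$, then (R2), applied to $x+\delta_k$ and $x'+\delta_{k'}$, gives $k'=k$.
\item If $x'-x\equiv\delta_i$, then (R2), applied to $x+\delta_k$ and $x'$, gives $i=k$. Symmetrically, $k'=\bar\imath$.
\end{itemize}
This proves the claim.

Fix a phase $\theta$ that occurs. Put $y_k(n)=w(\theta+Qn+z_k)$ if this point is an atom of phase $\theta$, and $y_k(n)=0$ otherwise. By the claim and (R4), $y$ is a bounded nonzero solution of the system of Step 2. Choose the integer $\theta$ so that $\sigma(0)\neq0$, and let $k$ be the index of $\alpha_1$. For $n\geq1$, the point $\theta+Qn+z_k$ is within $Q$ of the atom representing $\alpha_{i_n}(n)$, so $w$ equals $\alpha_1(n)$ there. If this value is zero, then $i_n\neq1$, and the left side of (R4) for the rule $\alpha_1(n)\neq0\Rightarrow\alpha_{i_n}(n)=0$ is nonzero there. With Step 1, this proves the last assertion.
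\end{proof}

We next need two filters that turn sparse inputs into dense outputs. Superregular Toeplitz matrices play the same role in the theory of convolutional codes, where they are also built from rapidly growing exponents \cite{ANP13}.

\begin{lem}\label{lem:filter}
Let $K\geq1$ and $\varepsilon=1/(K+1)!$. Let $a_j=\varepsilon^{j^2}$ for $0\leq j\leq2K+1$, and $a_j=0$ otherwise. Let $\xi,\xi'$ be sequences, not both zero at $0$, whose numbers of atoms in $[-K,K]$ add up to $n$. Then
\[
\sum_{j=0}^K\bigl\{a_{2j}\,\xi(i-j)+a_{2j+1}\,\xi'(i-j)\bigr\}
\]
vanishes for fewer than $n$ values of $i\in\{0,\dots,K\}$.
\end{lem}

\begin{proof}
Put $\psi(2j)=\xi(j)$ and $\psi(2j-1)=\xi'(j)$, so that the sum is $\sum_ca_{2i-c}\psi(c)$. Consider a square submatrix of $(a_{2i-c})_{0\leq i\leq K,\,c\in\IZ}$ whose rows can be matched to its columns through nonzero entries. The increasing matching then also uses nonzero entries. Indeed, if $i<i'$ and $c<c'$, then $2i-c$ and $2i'-c'$ lie between $2i-c'$ and $2i'-c$. By the rearrangement inequality, this matching is the unique minimizer of $\sum(2i-c)^2$. There are fewer than $(K+1)!$ other terms in the determinant, each at most $\varepsilon$ times as large. So the submatrix is nonsingular.

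Suppose that the sum vanishes on a set $I$ of at least $n$ rows, and restrict all columns to $I$. Choose $c_0\in\{0,-1\}$ with $\psi(c_0)\neq0$. Column $c_0$ is a combination of at most $n-1$ other columns, which we may take linearly independent. They have a nonzero maximal minor, so they can be matched to rows through nonzero entries. Column $c_0$ has no zero entry and can be matched to a remaining row. By the first paragraph, it is independent of the others, a contradiction.
\end{proof}

The following lemma is the main step. It replaces all the equations \eqref{eq:system} by one linear equation between two separated sequences $\mu$ and $\nu$. We store $w(n)$ and $(V_j*w)(n)$ at two nearby points of $\mu$, so that separation forces one of them to vanish. Unintended atoms of $\nu$ could cancel a stored value. We therefore store many copies, and show that the number of copies that can be disturbed does not grow with the number stored.

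\begin{lem}\label{lem:two}
From $V_1,\dots,V_q$, one can compute positive integers $\Delta,D$ and convolution operators $A,L$ on $\IZ$, with finitely supported rational kernels, such that the equation
\begin{equation}\label{eq:two}
A\mu=L\nu
\end{equation}
has the following properties.
\begin{enumerate}
\item[(a)] If \eqref{eq:system} has a bounded nonzero solution, then so does \eqref{eq:two}, with each of $\mu$ and $\nu$ supported in a set of the form $\{2\Delta i+\tau_i:i\in\IZ\}$, $\tau_i\in\{0,\dots,\Delta\}$.
\item[(b)] Let $(\mu,\nu)\neq0$ be a bounded solution of \eqref{eq:two}, carried by a $\Delta$-separated design. Then there are $x_*\in\IZ$ and a bounded solution $w\neq0$ of \eqref{eq:system} such that, for all $n,n',j$, there are $o,o'\in[0,2D]$ with $0<o'-o<\Delta$ and
\begin{equation}\label{eq:read}
\mu(x_*+Dn+o)=w(n),\qquad\mu(x_*+Dn'+o')=(V_j*w)(n').
\end{equation}
\end{enumerate}
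\end{lem}

\begin{proof}
\emph{Step 1: construction.} Let each $V_j$ have at most $J$ atoms, with $J\geq1$, all in $[-\rho_0,\rho_0]$ for an integer $\rho_0$. Let $M=700Jq$, and let the list $V^{(1)},\dots,V^{(M)}$ contain $700J$ copies of each $V_j$. Define
\begin{gather*}
G=2M,\qquad\rho=M(\rho_0+1)+1,\qquad H=66(1+JG),\qquad N=2H+1,\\
K=N\rho,\qquad\Delta=N^{G+1},\qquad S=4\Delta,\qquad D=MS,\\
o_g=\lceil g/2\rceil S+2\Delta+N^g\qquad(1\leq g\leq G).
\end{gather*}
In this proof, congruences and classes are modulo $S$. Reducing modulo $\Delta$ and looking at the lowest power of $N$ shows that
\begin{equation}\label{eq:free}
\textstyle\text{the sums }\sum_gm_go_g,\text{ with integers }|m_g|\leq H,\text{ are pairwise incongruent.}
\end{equation}
With $a_j$ as in Lemma \ref{lem:filter}, let
\begin{gather*}
A\xi(x)=\sum_{j=0}^Ka_{2j}\,\xi(x-jS),\qquad B\xi(x)=\sum_{j=0}^Ka_{2j+1}\,\xi(x-jS),\\
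L_{2r-1}\xi=\xi,\qquad L_{2r}\xi(x)=\sum_uV^{(r)}(u)\,\xi(x-Du)\qquad(1\leq r\leq M),\\
L\xi(x)=B\xi(x)+\sum_{g=1}^GL_g\xi(x-o_g).
\end{gather*}
The operators $A$, $B$ and $L_g$ act within each class. Both $L_g\xi(x)$ and $L_g\xi(x-o_g)$ involve at most $J$ values of $\xi$, all within $\rho S$ of $x$. Also, $0<o_g\leq\min(\rho S,2D)$. Since $a_0>\sum_{j\geq1}a_{2j}$, the operator $A$ is injective on bounded sequences.

To prove (a), put $\tilde w(Dn)=w(n)$, and $\tilde w=0$ off $D\IZ$. Then $\mu=L\tilde w$ and $\nu=A\tilde w\neq0$ solve \eqref{eq:two}. The sequences $\nu$ and $B\tilde w$ are supported on even multiples of $2\Delta$. The remaining atoms of $\mu$ have the form $(Mn+r)S+2\Delta+N^g$, with $g\in\{2r-1,2r\}$. The two values for a given pair $(n,r)$ are $w(n)$ and $(V^{(r)}*w)(n)$, and at most one of them is nonzero. This proves (a).

\emph{Step 2: an atom of $\nu$ forces many atoms in its class.} Let $(\mu,\nu)$ be as in (b). Since $A$ is injective, $\nu\neq0$. Fix an atom $x$ of $\nu$. Let $n(y)$ be the number of atoms of $\mu$ plus the number of atoms of $\nu$ that lie in the class of $y$ and within $4KS$ of $x$. We show that
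\begin{equation}\label{eq:heavy}
n(x)>K/(2J).
\end{equation}
By separation, the sum of $n(y)$ over all classes is at most $2(32K+1)\leq66K$. Put
\[
\Lambda(y)=n(y)+J\sum_{h=1}^Gn(y-o_h).
\]
Its sum over all classes is at most $HK$, so fewer than $H$ classes have $\Lambda>K$. On the other hand,
\begin{equation}\label{eq:load}
\Lambda(y)>K\quad\text{for every atom $y$ of $\mu$ or $\nu$ with }|y-x|\leq2KS.
\end{equation}
To see this, evaluate $A\mu-B\nu=\sum_hL_h\nu(\cdot-o_h)$ at the points $y+iS$, $0\leq i\leq K$. By Lemma \ref{lem:filter}, the left side vanishes at fewer than $n(y)$ of them. The right side is nonzero at no more than $J\sum_hn(y-o_h)$ of them.

Fix an odd $g$. We construct atoms $x_0=x,x_1,\dots$ of $\nu$ with $|x_i-x|\leq2i\rho S$, and stop as soon as $\Lambda(x_i+o_g)>K$. Suppose that $i<H$ and that $y=x_i+o_g$ has $\Lambda(y)\leq K$. Since $|y-x|\leq KS$, \eqref{eq:load} gives $A\mu(y)=B\nu(y)=0$. Hence $\sum_hL_h\nu(y-o_h)=0$. The term $h=g$ is $\nu(x_i)\neq0$, so a term with $h\neq g$ is nonzero too. This gives an atom $x_{i+1}\equiv x_i+o_g-o_h$ within $\rho S$ of $y$.

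Each step raises the coefficient of $o_g$ by one. By \eqref{eq:free} and \eqref{eq:load}, the $x_i$ therefore lie in distinct classes with $\Lambda>K$. So the construction stops at some $i<H$. The point $y_g=x_i+o_g$ then satisfies $\Lambda(y_g)>K$ and
\[
y_g\equiv x+(i+1)o_g-o_{h_1}-\dots-o_{h_i},\qquad h_1,\dots,h_i\neq g.
\]
The classes that enter $\Lambda(y_g)$ are those of $y_g,y_g-o_1,\dots,y_g-o_G$, and they are distinct. Each is either the class of $x$, or a class $x+\sum_hm_ho_h$ with $|m_h|\leq H$ in which $m_g$ is the only positive coefficient. By \eqref{eq:free}, only the class of $x$ can enter for two different values of $g$. Summing over the $M$ odd values of $g$ gives
\[
MK<J\{M\,n(x)+66K\}.
\]
Since $M\geq132J$, \eqref{eq:heavy} follows.

\emph{Step 3: few copies are disturbed.} Now let $x\in\IZ$ be arbitrary, and let $I(x)=\{x+iS:|i|\leq K\}$. Call an index $g$ \emph{good at $x$} if, within $3KS$ of $x$,
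\begin{itemize}
\item $\nu$ has no atom in the class of $x+o_g$, nor in that of $x+o_g-o_h$ for any $h\neq g$;
\item $\mu$ has at most $K/(2J)$ atoms in the class of $x+o_g$.
\end{itemize}
The sequences $\mu$ and $\nu$ have at most $130K$ atoms in total within $8KS$ of $x$. By \eqref{eq:heavy}, the atoms of $\nu$ within $4KS$ of $x$ therefore occupy at most $260J$ classes. By \eqref{eq:free}, each of these classes affects the first condition for at most one $g$. Also, at most $66J$ classes contain more than $K/(2J)$ atoms of $\mu$ within $4KS$ of $x$. Hence
\begin{equation}\label{eq:good}
\text{all but at most $326J$ indices are good at every point of }I(x).
\end{equation}

\emph{Step 4: recovering $w$.} Put $\mu_g(y)=\mu(y+o_g)$. If $g$ is good at $x$, then \eqref{eq:two}, evaluated at $y+o_g$, reduces to
\begin{equation}\label{eq:clean}
A\mu_g(y)=L_g\nu(y)\qquad\text{for }y\equiv x,\quad|y-x|\leq(K+\rho)S.
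\end{equation}
Indeed, since $K\geq3\rho$, all the values of $\nu$ involved lie within $3KS$ of $x$.

Let $g$ and $h$ be good at $x$, with $g$ odd, and let $\xi=\mu_h-L_h\mu_g$. By \eqref{eq:clean}, $A\xi(x+iS)=0$ for all $K+1$ values $0\leq i\leq K$. But $\xi$ has at most $(1+J)K/(2J)\leq K$ atoms in $I(x)$. Lemma \ref{lem:filter}, with $\xi'=0$, forces $\xi(x)=0$, that is,
\begin{equation}\label{eq:agree}
\mu_h(x)=L_h\mu_g(x).
\end{equation}
In particular, $\mu_g(x)$ takes the same value for all odd $g$ that are good at $x$. Call this value $\tilde w(x)$. The sequence $\tilde w$ is bounded. By \eqref{eq:good}, some odd $g$ is good at every point of $I(x)$, and then $\mu_g=\tilde w$ on $I(x)$. Thus \eqref{eq:clean} and \eqref{eq:agree} give
\[
A\tilde w(x)=\nu(x),\qquad\mu(x+o_h)=L_h\tilde w(x)\quad\text{for every $h$ good at $x$.}
\]
The first identity shows that $\tilde w(x_*)\neq0$ for some $x_*$. Put $w(n)=\tilde w(x_*+Dn)$.

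Let $n,n',j$ be given. Since $700J>2\cdot326J$, there is an $r$ with $V^{(r)}=V_j$ such that $2r-1$ is good at $x_*+Dn$ and $2r$ is good at $x_*+Dn'$. This gives \eqref{eq:read}, with $o=o_{2r-1}$ and $o'=o_{2r}$. For $n'=n$, the two points in \eqref{eq:read} are distinct and less than $\Delta$ apart, so one of the two values is zero. Hence $w$ solves \eqref{eq:system}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Lemma \ref{lem:two} to the system of Lemma \ref{lem:machine}. Let $\C$ be the spline model specified by $\Delta$ and by the single row $P$ with $P*(\mu,\nu)=A\mu-L\nu$. Part (i) follows from Lemmas \ref{lem:lattice}, \ref{lem:machine} and \ref{lem:two}.

We turn to (ii). Let $X$ be periodic and $1$-separated. For all but countably many $U\in[0,1)$, neither set $\Delta X_k+U$ contains an integer. Fix such a $U$ and let $W=\lfloor\Delta X+U\rfloor$. By Lemma \ref{lem:lattice}(a), it suffices to show that $\lambda_P(W)>0$.

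The pattern of $W$ on a finite interval is unchanged by a small change of $U$. It therefore reappears after every integer shift that is close enough to a period of $\Delta X_1$ and to a period of $\Delta X_2$. Among the multiples of any given positive integer, such shifts occur with bounded gaps, since they include the return times of a torus rotation to a neighborhood of the origin.

Let $\cW$ be the closure of the set of translates of $W$. Its members are $\Delta$-separated. In each of them, every finite pattern also reappears with bounded gaps along the multiples of any given positive integer. To see this, write the member as a limit of translates of $W$ by amounts that are congruent modulo that integer.

Suppose that some $W'\in\cW$ carries a null sequence $(\mu,\nu)$. Take $x_*$ and $w$ from Lemma \ref{lem:two}(b), and take $n$ with $w(n)\neq0$ in the progression of Lemma \ref{lem:machine}. The pattern of $W_1'$ on $x_*+Dn+[0,2D]$ reappears with bounded gaps along the multiples of $DQ$. As $w$ has arbitrarily long runs of zeros on the progression, the pattern reappears on $x_*+Dn'+[0,2D]$ for some $n'$ in the progression with $w(n')=0$. Choose $j$ with $(V_j*w)(n')\neq0$. By \eqref{eq:read}, $W'_1$ contains $x_*+Dn+o$, hence $x_*+Dn'+o$. It also contains $x_*+Dn'+o'$, which contradicts separation. Lemma \ref{lem:lattice}(c) now gives $\lambda_P(W)>0$.

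For (iii), suppose that $\cM$ does not halt, and let $\eta>0$. By Lemmas \ref{lem:two}(a) and \ref{lem:lattice}, there is a finite design with locations $2i+u_{ik}$, $u_{ik}\in[0,1]$, for which $\lambda_1(\bSigma)<\eta$. By continuity, the random locations with the same indices satisfy this inequality with positive probability. By stationarity and independence, some translate of this block of indices satisfies it almost surely. Let $\eta$ tend to zero along a sequence.
\end{proof}

We now consider other values of $d$ and $p$, and the role of Assumption \ref{ass:ae}. For $p=1$ we use \cite[Theorem 1.1]{DL26}: for each fixed $d'\geq3$, it is undecidable whether a given finite connected subset of $\IZ^{d'}$ tiles $\IZ^{d'}$ by translations. The other cases do not depend on that result.

\begin{thm}\label{thm:all}
Fix $d$ and $p$, and consider the problem of determining whether a given spline model satisfies $\lambda(\C)>0$.
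\begin{enumerate}
\item[(i)] The problem is undecidable if $p\geq2$ and $d\geq1$.
\item[(ii)] Restricted to models satisfying Assumption \ref{ass:ae}, it is undecidable if $p\geq2$ and $d\geq2$, and also if $p=1$ and $d\geq4$.
\item[(iii)] Restricted to models satisfying Assumption \ref{ass:ae}, it is decidable if $d=1$. In this case, $\lambda(\C)>0$ if and only if $\lambda(\C,X)>0$ for every periodic $1$-separated design $X$.
\end{enumerate}
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:all}]
We describe $P$ by listing the equations that make up $P*v=0$, and we use the last assertion of Lemma \ref{lem:lattice}.

Let $p\geq2$. Impose \eqref{eq:two} on $(v_1,v_2)$ along the first coordinate, require $v_1$ and $v_2$ to have period $\Delta$ in each other coordinate, and require $v_k=0$ for $k\geq3$. A separated null sequence restricts to a separated nonzero solution of \eqref{eq:two} on some line. Conversely, a bounded separated solution of \eqref{eq:two} can be copied onto all the lines whose other coordinates are multiples of $\Delta$. Hence $\lambda(\C)>0$ if and only if $\cM$ halts. If $d\geq2$, then $\hat P(f)$ has rank $p$ whenever $e^{\imath\Delta f_2}\neq1$, so Assumption \ref{ass:ae} holds.

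Let $p=1$ and $d\geq4$. We represent a function by its graph in a cyclic coordinate, a device used for tilings in \cite{GT24}. Let $F=\{u_0,\dots,u_{\Delta-1}\}\subset\IZ^{d-1}$ have $\Delta$ elements. For $x\in\IZ^{d-1}$ and $z\in\IZ$, put $s(x,z)=\sum_{i=0}^{\Delta-1}v(x,z+i)$. Require $v$ to have period $\Delta$ in $z$, require $s$ to have period $\Delta$ in each coordinate of $x$, and impose
\[
\sum_{u\in F}v(x-\Delta u,z)=s(x,z).
\]
Assumption \ref{ass:ae} holds because $P\neq0$.

Consider a $\Delta$-separated null sequence, normalized so that $v(0,0)=1$. Each $v(x,\cdot)$ has at most one atom per period, and $s(\Delta x,z)=1$ for all $x$. So $v(\Delta x,0)$ is the indicator function of a set $T$, and the last equation says that the sets $x+F$, $x\in T$, tile $\IZ^{d-1}$. Conversely, given such a $T$, put $v(\Delta x,z)=1$ if $x\in T+u_{z\bmod\Delta}$, and $v=0$ elsewhere. This is a $\Delta$-separated null sequence. Thus $\lambda(\C)=0$ if and only if $F$ tiles, which completes the proof of (i) and (ii).

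For (iii), the determinant of $\hat P^*\hat P$ is a nonzero trigonometric polynomial with rational coefficients. Multiplying by the adjugate matrix shows that each component of a null sequence satisfies the corresponding scalar linear recurrence. Being bounded, the component is a combination of sequences $\zeta^n$, where $\zeta$ ranges over the characteristic roots of modulus one. These roots are algebraic. We can therefore compute an integer $m\geq1$ such that every quotient of two roots that is a root of unity has order dividing $m$.

By the Skolem--Mahler--Lech theorem \cite{Lec53}, a nonzero exponential sum has finitely many integer zeros if no quotient of two distinct bases is a root of unity. So, on each class modulo $m$, the component $v_k$ either vanishes identically or has finitely many zeros. Its support is thus an $m$-periodic set with finitely many points removed. If the support is $\Delta$-separated, so is this periodic set. Hence $\lambda(\C)=0$ if and only if one of the finitely many $m$-periodic $\Delta$-separated designs $W$ in $\IZ$ carries a null sequence, and then $\lambda(\C,W/\Delta)=0$.

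For each such $W$, the bounded complex solutions carried by $W$ form a finite-dimensional space, invariant under the shift by $m$. It is nonzero if and only if it contains some $v\neq0$ with $v(n+m)=\zeta v(n)$ and $|\zeta|=1$. This asks for the solvability of finitely many polynomial equations and inequalities, with rational coefficients, in finitely many real unknowns. Such a question is decidable \cite{Tar51}. Taking real and imaginary parts shows that complex and real null sequences exist simultaneously.
\end{proof}

\section{Concluding remarks}\label{section:conclusion}

Fix $d$ and $p\geq2$, and consider any condition on spline models that an algorithm can check and that implies $\lambda(\C)>0$. By Theorem \ref{thm:all}, the condition fails for infinitely many models with $\lambda(\C)>0$. The spectral condition of \cite{BF16} can thus be relaxed, but no checkable relaxation is exact.

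The size of the bound cannot be controlled either. Suppose that an algorithm assigned to each spline model with $d=1$ and $p=2$ a rational number $\gamma(\C)>0$, such that $\lambda(\C)\geq\gamma(\C)$ whenever $\lambda(\C)>0$. We could then run $\cM$ while searching for a finite $1$-separated design in $\IZ/\Delta$ with $\lambda_1(\bSigma)<\gamma(\C)$. Exactly one of the two computations would stop, and this would decide the halting problem.

A machine that moves to the right forever gives a concrete instance of Theorem \ref{thm:main}. Its two components are finite moving averages of one process with triangular covariance function. The eigenvalue bound holds on each periodic $1$-separated design, with a constant that depends on the design. It fails on a randomly perturbed grid, which is the type of design studied in \cite{Bac14}. Moreover, the null sequence obtained from \eqref{eq:orbit} decays geometrically. On the design of Lemma \ref{lem:two}(a) that carries it, the smallest eigenvalue for the observations in $[-n,n]$ therefore tends to zero exponentially in $n$. In the grid example of \cite{BF16}, the decay is of order $n^{-2}$.

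Our results concern a prescribed minimal distance, and do not address which covariance functions satisfy the bound for all minimal distances at once. The models are built to encode computations, and we do not suggest that the usual parametric families behave like them. Finally, the univariate decision problem in dimensions $d=2$ and $d=3$ is not settled here.

\begin{thebibliography}{BCLP20}

\bibitem[ABK08]{ABK08} A. Aldroubi, A. Baskakov and I. Krishtal. Slanted matrices, Banach frames, and sampling. \emph{J. Funct. Anal.}, 255:1667--1691, 2008.

\bibitem[ANP13]{ANP13} P. Almeida, D. Napp and R. Pinto. A new class of superregular matrices and MDP convolutional codes. \emph{Linear Algebra Appl.}, 439:2145--2157, 2013.

\bibitem[Bac14]{Bac14} F. Bachoc. Asymptotic analysis of the role of spatial sampling for covariance parameter estimation of Gaussian processes. \emph{J. Multivariate Anal.}, 125:1--35, 2014.

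\bibitem[BCLP20]{BCLP20} J. Bausch, T. S. Cubitt, A. Lucia and D. P\'erez-Garc\'{\i}a. Undecidability of the spectral gap in one dimension. \emph{Phys. Rev. X}, 10:031038, 2020.

\bibitem[BF16]{BF16} F. Bachoc and R. Furrer. On the smallest eigenvalues of covariance matrices of multivariate spatial processes. arXiv:1602.02882, 2016.

\bibitem[DL26]{DL26} E. D. Demaine and S. Langerman. Tiling 3D space by (translates of) a single polycube is undecidable. arXiv:2610.12392, 2026.

\bibitem[Dub93]{Dub93} S. Dube. Undecidable problems in fractal geometry. \emph{Complex Systems}, 7:423--444, 1993.

\bibitem[GT24]{GT24} R. Greenfeld and T. Tao. A counterexample to the periodic tiling conjecture. \emph{Ann. of Math.}, 200:301--363, 2024.

\bibitem[Lec53]{Lec53} C. Lech. A note on recurring series. \emph{Ark. Mat.}, 2:417--421, 1953.

\bibitem[MM84]{MM84} K. V. Mardia and R. J. Marshall. Maximum likelihood estimation of models for residual covariance in spatial regression. \emph{Biometrika}, 71:135--146, 1984.

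\bibitem[Ruo85]{Ruo85} K. Ruohonen. Reversible machines and Post's correspondence problem for biprefix morphisms. \emph{Elektron. Informationsverarb. Kybernet.}, 21:579--595, 1985.

\bibitem[Sip13]{Sip13} M. Sipser. \emph{Introduction to the Theory of Computation}. Cengage, third edition, 2013.

\bibitem[Tar51]{Tar51} A. Tarski. \emph{A Decision Method for Elementary Algebra and Geometry}. University of California Press, 1951.

\bibitem[UZ24]{UZ24} A. Ulanovskii and I. Zlotnikov. Stability of shifts, interpolation, and crystalline measures. arXiv:2410.08682, 2024.

\bibitem[Wen05]{Wen05} H. Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.

\end{thebibliography}

\end{document}
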